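\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Safe Online Convex Optimization with Slack:\\ The Price of Constraints That Do Not Bind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In safe online convex optimization, a learner faces adversarial convex costs and must stay inside an unknown polytope that it observes through noisy measurements. The best known regret bound is $\tilde O(d\sqrt T)$, whether or not the constraints affect the best action. We ask what safety costs when, in hindsight, they do not. We give a safe algorithm whose regret against every action with slack $\tau$, simultaneously for all $\tau$, is at most $\max\{2B,\tilde O(d^2/\tau)\}$. Here $B$ is the rate for known constraints: $O(\sqrt T)$ for convex costs and $O(\log T)$ for strongly convex costs. For smooth, strongly convex costs we then determine the optimal regret, up to logarithms, as a function of the signed slack $s$ of the unconstrained minimizer. It is $d^2/s$ inside the safe set and $d\sqrt{T|s|}$ outside. These regimes are separated by a window $|s|\lesssim(d^2/T)^{1/3}$ in which it is $d^{4/3}T^{1/3}$. The algorithm needs no knowledge of $s$. The lower bounds hold even when $s$ is known and the cost changes only once.
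\end{abstract}

\section{Introduction}

A decision maker who does not know the limits of a system has to approach them slowly. \citet{ck} formalized this difficulty in online convex optimization (OCO). Their learner must satisfy $Ax_t\le b$ in every round, where $A$ is unknown and is seen only through noisy values of $Ax_t$. Starting from a safe baseline action, their SO-PGD algorithm achieves regret $\tilde O(T^{2/3})$. \citet{hca} improved this to $\tilde O(d\sqrt T)$ in dimension $d$.

Many safety constraints are precautions, and the best operating point turns out to satisfy them with room to spare. Neither bound improves in that case. For strongly convex costs, both are far above the $O(\log T)$ regret available when the constraints are known.

Two features of the work of \citet{ck} suggest a finer question. Their analysis passes through a \emph{shrunk polytope}, the set of actions that satisfy every constraint with slack $\tau$. Their Remark~1 observes that a known lower bound on the distance from the best action to the boundary, which helps in stochastic bandits, makes little sense for arbitrary costs. Indeed, this distance is not determined until the last round. It can nevertheless appear in a guarantee. We therefore ask: \emph{how much regret does safety cause against each shrunk polytope, and can one algorithm be optimal against all of them at once?}

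The difficulty is that the costs may press against the boundary for a long time before the best action moves inside. During that time the learner has to locate the boundary precisely, in case it matters in the end. We show that each increase in precision can be paid for in advance, out of negative regret against all actions for which it is unnecessary.

\subsection{Related Work}

\paragraph{OCO:} With a known feasible set, regret $O(\sqrt T)$ is achievable for convex costs \citep{zink}, and logarithmic regret for strongly convex or exp-concave costs \citep{hak}. \citet{hs} obtained logarithmic regret on every time interval. We use these algorithms as subroutines.

\paragraph{Safe OCO:} The shrunk polytope was used by \citet{fer} and then by \citet{ck}, in both cases as a tool of analysis. The closest algorithm to ours is that of \citet{hca}. It has regret $\tilde O(d\sqrt T)$ with exponential computation, and $\tilde O(d^{3/2}\sqrt T)$ with $2d$ convex projections per round. We borrow three of its devices: scaling an optimistic action toward the baseline, updating estimates when a determinant doubles \citep{aps}, and splitting an optimistic set into convex pieces \citep{dhk,cck}. \citet{sy} treat more general constraint classes. To our knowledge, no earlier bound for this model adapts to the slack of the comparator or is $o(\sqrt T)$.

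\paragraph{Instance-Dependent Safe Learning:} For stochastic linear bandits, \citet{aat} obtain regret $\tilde O(\sqrt T)$ when the best action has a known positive slack. \citet{gcs} obtain polylogarithmic regret over unknown polytopes, but permit violations. \citet{gen} give loss-dependent bounds for constrained multi-armed bandits. Two ideas in our proof also have precedents in the bandit literature: counting the rounds with a wide confidence interval \citep{auer}, and using negative regret to cancel another cost \citep{corral}.

\subsection{Main Contributions}

We give an algorithm that is safe in all rounds with high probability and competes with every shrunk polytope at once (Theorem~\ref{thm:main}). If the best action has slack bounded below, the extra regret caused by safety is polylogarithmic in $T$. The leading term is then a dimension-free $O(\sqrt T)$ for convex costs, and the whole regret is polylogarithmic for strongly convex or exp-concave costs. In the worst case the algorithm recovers the bounds of \citet{hca} up to logarithms.

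For smooth costs we identify three regimes, according to whether the unconstrained minimizer lies inside, near or outside the boundary (Theorem~\ref{thm:smooth}). Lower bounds show that both results have the right dependence on the horizon, dimension and slack (Theorem~\ref{thm:lower}). In particular, for smooth, strongly convex costs, constraints whose removal would not change the best action cause regret $\tilde\Theta(d^{4/3}T^{1/3})$ in the worst case.

The version of our algorithm with optimal dependence on $d$ takes time exponential in $d$. A second version solves $2d+1$ convex programs per round, in addition to a standard OCO update. It has the same dependence on the horizon and slack, with $d^3$ in place of $d^2$.

\subsection{Notations}

We write $\norm{x}$ for the Euclidean norm, $\norm{x}_V=\sqrt{x^\top Vx}$, and $r_\pm=\max\{\pm r,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of the problem parameters. Above, we also suppressed every parameter other than the horizon, dimension and slack.

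\section{Safe Online Convex Optimization with Slack: Problem Formulation}

In round $t=1,\dots,T$, the learner plays $x_t$ in a known set $\X\subset\R^d$. It then observes the cost function $f_t$ and the measurement $y_t=Ax_t+w_t\in\R^m$. The matrix $A$, with rows $a_i^\top$, is unknown, and $b\in\R^m$ is known. The \emph{slack} of an action and the shrunk polytopes are
\[
s(x)=\min_i\,(b_i-a_i^\top x),\qquad \X_\tau=\{x\in\X:s(x)\ge\tau\}.
\]
The function $s$ is concave, and $\X_0$ is the safe set. With probability at least $1-\delta$, all actions must lie in $\X_0$. For an interval $I$ of rounds, put
\[
\Reg_I(u)=\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big),\qquad R_\tau(T)=\max_{u\in\X_\tau}\Reg_{[1,T]}(u).
\]
The usual regret is $R(T)=R_0(T)$.

\subsection{Model Assumptions}

\begin{assumption}[Costs]\label{as:cost}
Each $f_t$ is convex and differentiable, with $\norm{\nabla f_t}\le G$ on $\X$. It may depend on $A$ and on all earlier rounds, but not on the learner's random choice in round $t$.
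\end{assumption}

As in \citet{hca}, the learner may evaluate $f_t$ anywhere once it is revealed. This is more feedback than SO-PGD needs, since that algorithm uses only $\nabla f_t(x_t)$.

\begin{assumption}[Boundedness]
The set $\X$ is convex and compact, $\norm{x}\le L$ on $\X$, and $\norm{a_i}\le L_A$ for all $i$.
\end{assumption}

\begin{assumption}[Noise]
Given $x_t$, $f_t$ and all earlier rounds, each coordinate of $w_t$ is centered and $R$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Baseline]\label{as:base}
The learner knows an action $x^s\in\X$ and the vector $Ax^s$, and $\Delta=s(x^s)>0$. It also knows $G,L,L_A$ and $R$.
\end{assumption}

\paragraph{Normalization:} Translate $x^s$ to the origin. Measure lengths in units of $2L$, costs in units of $2LG$, and constraint values in units of $\Delta$. From now on, $0\in\X$, the diameter of $\X$ is at most $1$, the costs are $1$-Lipschitz on $\X$, and $s(0)=1$. The noise parameter is $\sigma=R/\Delta$, and $\norm{a_i}\le S:=\max\{1,2LL_A/\Delta\}$. By concavity,
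\begin{equation}\label{eq:shrink}
(1-\tau)x\in\X_\tau\qquad\text{for all }x\in\X_0,\ \tau\in[0,1].
\end{equation}

Our algorithm is built around an ordinary OCO algorithm of the following kind.

\begin{definition}\label{def:base}
A \emph{base algorithm with bound $B>0$} for a class of costs is a deterministic rule that, in each round, receives a nonempty compact convex set $K_t\subseteq\X$, proposes $\bar x_t\in K_t$, and then receives $f_t$. For every interval $I\subseteq[1,T]$ and every $u\in\bigcap_{t\in I}K_t$, it must satisfy $\sum_{t\in I}(f_t(\bar x_t)-f_t(u))\le B$.
\end{definition}

The next lemma is a routine adaptation of the results of \citet{zink}, \citet{hak} and \citet{hs}. All proofs are in the appendix.

\begin{lemma}\label{lem:base}
There are base algorithms with $B=\sqrt T$ for convex costs, $B=2(1+\log T)/\mu$ for $\mu$-strongly convex costs, and $B=O((1+1/\alpha)d\log(2T))$ for $\alpha$-exp-concave costs.
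\end{lemma}

\section{Slack-Adaptive Safe OCO (SA-OCO) Algorithm}

Algorithm~\ref{alg} runs the base algorithm on a conservative safe set. It occasionally departs from the base proposal to test an uncertain action that has been performing well. A precision parameter $h$ determines which actions count as uncertain. Time is divided into \emph{stages}, in which $h$ is constant. Each stage is divided into \emph{phases}, in which the estimate of $A$ is constant.

The algorithm uses a finite set $\Z\subset\R^d$ and a number $\rho\ge1$ such that
\begin{equation}\label{eq:Z}
\norm{v}\le\max_{z\in\Z}z^\top v\le\rho\norm{v}\qquad\text{for all }v\in\R^d.
\end{equation}
Define
\begin{gather}
\Lambda=\log(1+TS^2),\qquad \beta=1+\sigma\sqrt{d\Lambda+2\log(2m/\delta)},\qquad \kappa=\tfrac12+\log(1+|\Z|),\nonumber\\
C=96\rho^2\beta^2d\Lambda+24d\Lambda\kappa+8\log(2T/\delta).\label{eq:C}
\end{gather}
We use two choices of $\Z$.
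\begin{itemize}
\item A $\frac12$-net of the unit sphere, scaled by $2$, has $|\Z|\le5^d$ and $\rho=2$. It gives $C=\tilde O((1+\sigma^2)d^2)$.
\item The set $\{\pm\sqrt d\,e_j:j\le d\}$ has $|\Z|=2d$ and $\rho=\sqrt d$. It gives $C=\tilde O(d^2+\sigma^2d^3)$.
\end{itemize}

\begin{algorithm}[ht]
\caption{SA-OCO Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\delta$, $\Z$, $\rho$, and a base algorithm with bound $B$
\STATE Set $h=\min\{1/2,C/B\}$. Round $1$ opens a stage.
\FOR{$t=1,\dots,T$}
\IF{round $t$ opens a stage, or $\det V_t>2\det\bar V$}
\STATE Open a phase: set $\bar V=V_t$ and recompute \eqref{eq:cons} and \eqref{eq:piece}
\ENDIF
\STATE Give $\hat\X$ to the base algorithm and receive $\bar x_t$
\STATE Compute $u_t(z)$ and $q_t(z)$ from \eqref{eq:weights}
\STATE With probability $q_t(z)$, \emph{explore}: set $\tilde x_t=u_t(z)$ and $x_t=\tilde x_t/(1+2\rho\,\omega(\tilde x_t))$
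\STATE With the remaining probability $1-\sum_zq_t(z)$, set $x_t=\tilde x_t=\bar x_t$
\STATE Play $x_t$, observe $y_t$ and $f_t$, and give $f_t$ to the base algorithm
\IF{the test \eqref{eq:test} holds}
\STATE Halve $h$. Round $t+1$ opens a stage.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Estimation of the Conservative Safe Set}

Let $V_t=S^{-2}I_d+\sum_{r<t}x_rx_r^\top$. A phase that opens in round $t$ uses $\bar V=V_t$ and $\hat a_i=V_t^{-1}\sum_{r<t}y_{r,i}x_r$. It sets
\begin{equation}\label{eq:cons}
\hat s(x)=\min_i(b_i-\hat a_i^\top x),\qquad \omega(x)=\beta\norm{x}_{\bar V^{-1}},\qquad \hat\X=\{x\in\X:\hat s(x)-\omega(x)\ge0\}.
\end{equation}
The set $\hat\X$ has the same form as the conservative safe set of \citet{ck}. It is compact and convex, and it contains $0$.

\begin{lemma}\label{lem:conf}
There is an event $\mathcal E_1$ of probability at least $1-\delta/2$ on which $|\hat s(x)-s(x)|\le\omega(x)$ for all $x$ in every phase. On this event, $\hat\X\subseteq\X_0$ in every phase.
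\end{lemma}

\subsection{Safe Exploration on Demand}

For $z\in\Z$, let $\ell_z(u)=\beta z^\top\bar V^{-1/2}u$, and define the compact convex set
\begin{equation}\label{eq:piece}
P_z=\{u\in\X:\ \ell_z(u)\ge h/2,\ \ \hat s(u)+\ell_z(u)\ge0\}.
\end{equation}
These sets cover the actions that may be safe and whose slack is not yet known to within $h/2$. Empty sets $P_z$ are omitted below.

Let $\eta=h/8$, and let $g_t(u)=f_t(\bar x_t)-f_t(u)+h$ be the advantage of $u$ over the base proposal, plus a bonus $h$. If the current phase opened in round $t_0$, put
\begin{equation}\label{eq:weights}
\Psi_t(z)=\max_{u\in P_z}\Big\{\eta\sum_{r=t_0}^{t-1}g_r(u)-\frac{\norm{u}^2}2\Big\},\qquad q_t(z)=\frac{e^{\Psi_t(z)}}{1+\sum_{z'}e^{\Psi_t(z')}},
\end{equation}
and let $u_t(z)$ be the maximizer. Only uncertain actions compete with the base proposal, so every departure from that proposal is informative. The number of departures in a stage therefore stays small, however long the stage lasts.

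\begin{lemma}\label{lem:safe}
Every action $x_t$ belongs to the current set $\hat\X$.
\end{lemma}

\subsection{Refinement of the Precision}

Let $I$ consist of the rounds played so far in the current stage, and let $E=2C/h$ be the \emph{budget} of the stage. The stage ends when
\begin{equation}\label{eq:test}
h|I|\ge3E\qquad\text{and}\qquad\max\big\{\Reg_I(u):u\in\X,\ \hat s(u)-\omega(u)\ge2h\big\}\le-2E.
\end{equation}
The maximum is that of a concave function over a convex set containing $0$. Since $2E$ is the budget of the next stage, the test asks whether that budget has already been earned against every action known to be well inside the safe set.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:base} hold, and run SA-OCO with a base algorithm that has bound $B$ for the given class of costs. With probability at least $1-\delta$, every action is safe and
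\begin{equation}\label{eq:main}
R_\tau(T)\le\max\Big\{2B,\ \frac{72C}{\tau}\Big\}\qquad\text{simultaneously for all }\tau\in(0,1].
\end{equation}
On the same event, $R(T)\le2B+17\sqrt{CT}$.
\end{theorem}

If the best safe action has slack at least $\tau$, then $R(T)=R_\tau(T)$. In the original units, with $R\ge\Delta$ and the net as $\Z$, the second term in \eqref{eq:main} is $\tilde O(GLR^2d^2/(\Delta\tau))$.

For smooth costs, a single number describes how much the constraints matter. For $0<\Gamma\le N$ and $s\le1$, define
\begin{equation}\label{eq:Phi}
\Phi(\Gamma,N,s)=
\begin{cases}
\Gamma/s,& s\ge(\Gamma/N)^{1/3},\\[2pt]
\Gamma^{2/3}N^{1/3},& |s|\le(\Gamma/N)^{1/3},\\[2pt]
\sqrt{\Gamma N|s|},& s\le-(\Gamma/N)^{1/3}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:smooth}
In the setting of Theorem~\ref{thm:main}, suppose that the costs are convex and $H$-smooth on $\R^d$, and that $HT\ge C$. Suppose also that $\sum_tf_t$ attains its minimum over $\R^d$ at a point $x^\circ\in\X$, and put $s^\circ=\min\{1,s(x^\circ)\}$. Then, on the event of Theorem~\ref{thm:main},
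\[
R(T)\le2B+74\,\Phi(C,HT,s^\circ).
\]
\end{theorem}

The algorithm is told neither $H$ nor $s^\circ$. For smooth, strongly convex costs, its regret is $\tilde O(T^{1/3})$ whenever $x^\circ$ is safe.

\section{Regret Analysis}

Fix a stage with precision $h$, an initial segment $I$ of that stage, and a safe action $u$. Let $I_1$ be the set of rounds of $I$ in which $\omega(u)\ge h/2$, and let $I_2=I\setminus I_1$. The matrix $\bar V$ only increases, so $I_1$ and $I_2$ are intervals and $I_1$ comes first. We write
\begin{align*}
\Reg_I(u)={}&\underbrace{\sum_{t\in I}\big(f_t(x_t)-f_t(\tilde x_t)\big)}_{\text{Term I}}
+\underbrace{\sum_{t\in I}f_t(\tilde x_t)-\sum_{t\in I_1}f_t(u)-\sum_{t\in I_2}f_t(\bar x_t)}_{\text{Term II}}\\
&+\underbrace{\sum_{t\in I_2}\big(f_t(\bar x_t)-f_t(u)\big)}_{\text{Term III}}.
\end{align*}
Term I is the cost of scaling. Term II compares the learner with a strategy that plays $u$ while $u$ is uncertain and follows the base algorithm afterwards. Term III is the regret of the base algorithm. Let $M$ be the number of exploration rounds in $I$.

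\subsection{Regret of Term I}

The elliptical potential bounds both the cost of scaling and the number of exploration rounds.

\begin{proposition}\label{prop:one}
We always have $\textnormal{Term I}+2hM\le96\rho^2\beta^2d\Lambda/h$.
\end{proposition}

\subsection{Regret of Term II}

The usual analysis of exponential weights pays a variance term in every round. Here that term is paid only in exploration rounds.

\begin{proposition}\label{prop:two}
There is an event $\mathcal E_2$ of probability at least $1-\delta/2$ such that, on $\mathcal E_1\cap\mathcal E_2$, for all stages, initial segments $I$ and safe actions $u$,
\[
\textnormal{Term II}\le-h|I_1|+2hM+\frac{24d\Lambda\kappa+8\log(2T/\delta)}{h}.
\]
\end{proposition}

Adding the two propositions gives
\begin{equation}\label{eq:stage}
\Reg_I(u)\le C/h-h|I_1|+\text{Term III}.
\end{equation}

\subsection{Regret of Term III and of a Stage}

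If $s(u)\ge h$, then $u$ belongs to the conservative safe set throughout $I_2$, so Term III is at most $B$. The test \eqref{eq:test} extends this guarantee in two directions. When it succeeds, the learner has negative regret against all actions with large slack. When it fails, convexity shows that actions with small slack have little to offer.

\begin{proposition}\label{prop:stage}
On $\mathcal E_1\cap\mathcal E_2$, every initial segment $I$ of a stage with precision $h$ and budget $E$ satisfies the following.
\begin{enumerate}
\item[(a)] $\Reg_I(u)\le E$ for all $u\in\X_h$.
\item[(b)] $\Reg_I(u)\le5E$ for all $u\in\X_0$.
\item[(c)] If \eqref{eq:test} holds at the end of $I$, then $\Reg_I(u)\le-2E$ for all $u\in\X_{3h}$.
\end{enumerate}
\end{proposition}

For a comparator with slack $\tau$, the stages with $3h>\tau$ contribute a geometric sum of order $C/\tau$. After that, each completed stage pays for the next one. This yields Theorem~\ref{thm:main}.

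\section{Lower Bounds}

Call an instance \emph{quadratic} if it has the following form before normalization. The set $\X$ is the ball of radius $3$ about $x^s=0$. There is one constraint $a^\top x\le1$, with $\norm{a}\le\sqrt2$, and the noise is i.i.d.\ $N(0,\sigma^2)$. The costs are $f_t(x)=\frac12\norm{x-c_t}^2$, where the centers $c_t\in\X$ are fixed in advance and change at most once. These costs belong to all three classes in Lemma~\ref{lem:base}. Normalization leaves the slack and $\sigma$ unchanged and rescales the regret by an absolute constant.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,s_0>0$ with the following property. Let $d\ge2$, $\sigma\ge1$, $\Gamma=\sigma^2d^2$ and $T\ge\Gamma/s_0^3$.
\begin{enumerate}
\item[(a)] For every $\tau\in[0,s_0]$ and every algorithm, there is a quadratic instance on which, with probability at least $1/4$, some action is unsafe or
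\[
R_\tau(T)\ge c_0\min\{\Gamma/\tau,\sqrt{\Gamma T}\}.
\]
\item[(b)] For every $s^\circ\in[-1,s_0]$ and every algorithm, there is a quadratic instance with $s(x^\circ)=s^\circ$ on which, with probability at least $1/4$, some action is unsafe or
\[
R(T)\ge c_0\,\Phi(\Gamma,T,s^\circ).
\]
\end{enumerate}
\end{theorem}

With the net as $\Z$ and $\sigma\ge1$, we have $C=\tilde O(\Gamma)$. Thus, for $\delta<1/4$, Theorems \ref{thm:main} and \ref{thm:smooth} are optimal on quadratic instances up to logarithms, jointly in $T$, $d$, $\sigma$ and the slack.

The exponent $1/3$ arises as follows. For $n$ rounds the center lies outside the safe set, and the learner loses about $\sqrt n$ while locating the boundary. The center then moves inside by about $n/T$, which is just enough to make $x^\circ$ safe. By following it, the learner recovers at most about $n^2/T$. The two quantities balance at $n\approx T^{2/3}$.

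\begin{remark}
The change of cost is essential. Suppose that the cost is fixed and $H$-smooth, so that $x^\circ$ is known after one round. Update \eqref{eq:cons} in every round and play $x_t=\gamma_tx^\circ$, with the largest $\gamma_t\le1$ for which $x_t\in\hat\X$. If $x^\circ$ is safe, then on $\mathcal E_1$ we have $\gamma_t\ge1/(1+2\omega(x^\circ))$, and so $1-\gamma_t\le\min\{1,2\omega(x_t)\}$. By \eqref{eq:ell} below, the regret is at most $1+\frac H2\sum_{t\ge2}(1-\gamma_t)^2\le1+4H\beta^2d\Lambda$. This is polylogarithmic in $T$ even when $x^\circ$ lies on the boundary.
\end{remark}

\section{Conclusion}

The slack of the best action cannot be known in advance when costs are adversarial, but a safe learner can adapt to it. Against actions with slack $\tau$, safety costs $\tilde\Theta(\min\{d^2/\tau,d\sqrt T\})$. For smooth, strongly convex costs, the regret passes from polylogarithmic to $\sqrt T$ as the unconstrained minimizer crosses the boundary, through a window in which it is of order $T^{1/3}$. We have not shown how to obtain the term $d^2/\tau$ in polynomial time, or how to obtain these guarantees from one gradient per round.

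\appendix
\section{Appendix}

\subsection{Preliminaries}

\begin{theorem}[{\citealp[Theorem 2 and Lemma 11]{aps}}]\label{thm:aps}
Let $y_t=a^\top x_t+w_t$, where $x_t$ is predictable and $w_t$ is conditionally centered and $\sigma$-sub-Gaussian. For $\lambda>0$, let $V_t=\lambda I_d+\sum_{r<t}x_rx_r^\top$ and $\hat a_t=V_t^{-1}\sum_{r<t}y_rx_r$. With probability at least $1-\delta'$, for all $t$,
\[
\norm{\hat a_t-a}_{V_t}\le\sigma\sqrt{\log(\det V_t/\lambda^d)+2\log(1/\delta')}+\sqrt\lambda\,\norm{a}.
\]
Moreover, every sequence $(x_t)$ satisfies $\sum_{t\le T}\min\{1,\norm{x_t}^2_{V_t^{-1}}\}\le2\log(\det V_{T+1}/\lambda^d)$.
\end{theorem}

In our setting $\lambda=S^{-2}$ and $\norm{x_t}\le1$, so
\begin{equation}\label{eq:ell}
\log\frac{\det V_{T+1}}{\det V_1}\le d\Lambda,\qquad\sum_{t\le T}\min\{1,\norm{x_t}^2_{V_t^{-1}}\}\le2d\Lambda.
\end{equation}
Since $\Lambda\ge\log2$, a stage has at most $1+d\Lambda/\log2\le3d\Lambda$ phases. In every round, $V_t\succeq\bar V$ and $\det V_t\le2\det\bar V$. All eigenvalues of $\bar V^{-1/2}V_t\bar V^{-1/2}$ therefore lie in $[1,2]$, and
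\begin{equation}\label{eq:double}
\norm{x}^2_{\bar V^{-1}}\le2\norm{x}^2_{V_t^{-1}}.
\end{equation}
Finally, \eqref{eq:Z} gives
\begin{equation}\label{eq:lz}
\omega(u)\le\max_{z\in\Z}\ell_z(u)\le\rho\,\omega(u).
\end{equation}

\subsection{Proof of Lemma \ref{lem:base}}

The analyses of projected gradient descent and of the online Newton step use the projection only through the fact that it does not increase the relevant distance to the comparator. They remain valid if the iterate for round $t$ is projected onto $K_t$, provided that the comparator lies in each of these sets.

For convex costs, gradient descent with constant step $1/\sqrt T$ therefore has regret at most $\sqrt T/2+|I|/(2\sqrt T)\le\sqrt T$ on any interval $I$.

For the other two classes, start a new copy of the appropriate algorithm of \citet{hak} in every round $r$, and call its iterates $x_t^r\in K_t$. On intervals beginning at $r$, this copy has regret at most $(1+\log T)/(2\mu)$ for strongly convex costs, and $O((1+1/\alpha)d\log(2T))$ for exp-concave costs. A $1$-Lipschitz, $\mu$-strongly convex function is $\mu$-exp-concave, so in the first case put $\alpha=\mu$.

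Let $Q_t(r)=\sum_{j=r}^t(f_j(\bar x_j)-f_j(x_j^r))$, which is zero for $r>t$. Let $\bar x_t$ be the average of the points $x_t^r$, $r\le t$, with weights proportional to $e^{\alpha Q_{t-1}(r)}$. Then $\bar x_t\in K_t$. By concavity of $e^{-\alpha f_t}$, the sum $\sum_{r\le T}e^{\alpha Q_t(r)}$ does not increase with $t$. Its initial value is $T$, so $Q_t(r)\le(\log T)/\alpha$ for all $r$ and $t$. Adding this to the regret of copy $r$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:conf} and Lemma \ref{lem:safe}}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Apply Theorem~\ref{thm:aps} to each row with $\delta'=\delta/(2m)$. With probability at least $1-\delta/2$, we have $\norm{\hat a_i-a_i}_{\bar V}\le\beta$ for all rows and phases. Cauchy--Schwarz gives $|(\hat a_i-a_i)^\top x|\le\omega(x)$, and taking minima over $i$ preserves this bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:safe}]
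The base proposal lies in $\hat\X$ by definition. In an exploration round, $\tilde x_t\in P_z$ for some $z$. Put $\xi=2\rho\,\omega(\tilde x_t)$. By \eqref{eq:piece} and \eqref{eq:lz},
\[
(\hat s-\omega)(\tilde x_t)\ge-\ell_z(\tilde x_t)-\omega(\tilde x_t)\ge-\xi.
\]
The function $\hat s-\omega$ is concave and equals $1$ at the origin. Its value at $x_t=\tilde x_t/(1+\xi)\in\X$ is therefore at least $\frac{\xi}{1+\xi}-\frac{\xi}{1+\xi}=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}

Only exploration rounds contribute. In such a round, put $\xi=2\rho\,\omega(\tilde x_t)$ and $v_t=\xi/(1+\xi)$. By \eqref{eq:piece} and \eqref{eq:lz}, $\xi\ge h$. Since $h\le1/2$, this gives $v_t\ge2h/3$. Also $\norm{x_t-\tilde x_t}\le v_t$, so
\[
f_t(x_t)-f_t(\tilde x_t)+2h\le4v_t\le6v_t^2/h.
\]
By homogeneity, $v_t=2\rho\,\omega(x_t)$. Using $v_t<1$, $\rho\beta\ge1$ and \eqref{eq:double}, we get
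\[
v_t^2=\min\{1,4\rho^2\beta^2\norm{x_t}^2_{\bar V^{-1}}\}\le8\rho^2\beta^2\min\{1,\norm{x_t}^2_{V_t^{-1}}\}.
\]
Sum over the exploration rounds and apply \eqref{eq:ell}. \qed

\subsection{Proof of Proposition \ref{prop:two}}

Let $\chi_t$ indicate that round $t$ is an exploration round. Define
\[
\pi_t=\sum_zq_t(z),\qquad \bar g_t=\sum_zq_t(z)\big(g_t(u_t(z))+4\eta\big).
\]
Recall that $\eta=h/8\le1/16$. The function $g_t$ is concave and $1$-Lipschitz, and $|g_t|\le3/2$ on $\X$.

\emph{Step 1: one phase.} The objective in \eqref{eq:weights} is $1$-strongly concave, so its value at $u\in P_z$ is at most $\Psi_t(z)-\frac12\norm{u-u_t(z)}^2$. Also $g_t(u)\le g_t(u_t(z))+\norm{u-u_t(z)}$. Computing $\Psi_{t+1}$ as if the phase continued, we obtain
\[
\Psi_{t+1}(z)\le\Psi_t(z)+\eta g_t(u_t(z))+\eta^2/2.
\]
The inequality $e^y\le1+y+y^2$ for $y\le1$ now gives
\[
e^{\Psi_{t+1}(z)}\le e^{\Psi_t(z)}\big(1+\eta g_t(u_t(z))+4\eta^2\big).
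\]
Hence $W_t=1+\sum_ze^{\Psi_t(z)}$ satisfies $W_{t+1}\le W_t(1+\eta\bar g_t)\le W_te^{\eta\bar g_t}$.

At the start of the phase, $W\le1+|\Z|$. After an initial segment $J$ of the phase, $\log W\ge0$. Moreover, $\log W\ge\eta\sum_{t\in J}g_t(u)-\frac12$ for every $u\in\bigcup_zP_z$. Therefore
\begin{equation}\label{eq:phase}
0\le\frac\kappa\eta+\sum_{t\in J}\bar g_t,\qquad\text{and}\qquad\sum_{t\in J}g_t(u)\le\frac\kappa\eta+\sum_{t\in J}\bar g_t\quad\text{if }u\in\bigcup_zP_z.
\end{equation}

\emph{Step 2: all phases in $I$.} Work on $\mathcal E_1$. In a phase that meets $I_1$, use \eqref{eq:lz} to choose $z$ with $\ell_z(u)\ge\omega(u)\ge h/2$. Then $\hat s(u)+\ell_z(u)\ge s(u)\ge0$, so $u\in P_z$. Apply the second inequality of \eqref{eq:phase} to these phases, and the first to the other phases in $I$. There are at most $3d\Lambda$ phases, so
\begin{equation}\label{eq:phases}
\sum_{t\in I_1}g_t(u)\le\frac{3d\Lambda\kappa}\eta+\sum_{t\in I}\bar g_t.
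\end{equation}

\emph{Step 3: concentration.} Put
\[
D_t=\chi_t\big(g_t(\tilde x_t)+8\eta\big)=f_t(\bar x_t)-f_t(\tilde x_t)+2h\chi_t.
\]
Let $\E_t$ denote expectation given the earlier rounds and $f_t$. Then $\E_tD_t=\bar g_t+4\eta\pi_t$ and $D_t^2\le4\chi_t$. Thus
\[
\E_te^{-\eta D_t}\le1-\eta(\bar g_t+4\eta\pi_t)+4\eta^2\pi_t\le e^{-\eta\bar g_t}.
\]
Fix $k\le T$. Whether a round belongs to stage $k$ is determined before that round. Hence the running product of $e^{\eta(\bar g_t-D_t)}$ over the rounds of stage $k$ is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound over $k$ give an event $\mathcal E_2$, of probability at least $1-\delta/2$, on which
\[
\sum_{t\in I}\bar g_t\le\sum_{t\in I}D_t+\frac{\log(2T/\delta)}\eta
\]
for every initial segment $I$ of every stage. This event does not depend on $u$. Substitute this bound into \eqref{eq:phases}, and use $\eta=h/8$ and the identity
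\[
\sum_{t\in I_1}g_t(u)-\sum_{t\in I}D_t=\text{Term II}+h|I_1|-2hM.
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:stage}}

The initial choice of $h$ ensures that $B\le C/h$ in every stage. Also $E\ge1$.

(a) Let $u\in\X_h$. In each round of $I_2$ we have $\hat s(u)-\omega(u)\ge s(u)-2\omega(u)\ge0$, so $u\in\hat\X$. By Definition~\ref{def:base}, Term III is at most $B$. Now \eqref{eq:stage} gives $\Reg_I(u)\le C/h+B\le E$.

(b) Let $u\in\X_0$, and suppose first that the test fails at the end of $I$. If $h|I|<3E$, then \eqref{eq:shrink} and (a) give
\[
\Reg_I(u)\le\Reg_I((1-h)u)+h|I|\le4E.
\]
Otherwise there is $u'\in\X$ with $s(u')\ge\hat s(u')-\omega(u')\ge2h$ and $\Reg_I(u')>-2E$. The midpoint of $u$ and $u'$ lies in $\X_h$. By (a) and the concavity of $\Reg_I$,
\[
\tfrac12\Reg_I(u)+\tfrac12\Reg_I(u')\le\Reg_I\big(\tfrac{u+u'}2\big)\le E.
\]
Again $\Reg_I(u)\le4E$.

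If the test holds at the end of $I$, remove the last round of $I$. What remains is empty or ends with a failed test. The removed round contributes at most $1\le E$.

(c) Let $u\in\X_{3h}$. If $I_2$ is empty, then \eqref{eq:stage} and the first condition in \eqref{eq:test} give $\Reg_I(u)\le E/2-3E\le-2E$. Otherwise $\omega(u)<h/2$ in the last round of $I$. Then $\hat s(u)-\omega(u)\ge s(u)-2\omega(u)\ge2h$, and the second condition in \eqref{eq:test} applies to $u$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Work on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-\delta$. Safety follows from Lemmas \ref{lem:conf} and \ref{lem:safe}.

For $k\ge1$, put $h_k=2^{1-k}\min\{1/2,C/B\}$ and $E_k=2C/h_k$. Let stage $K$ contain round $T$. Fix $\tau\in(0,1]$ and $u\in\X_\tau$, and let $j$ be the least index with $3h_j\le\tau$.

We claim that the stages $k\ge j$ contribute at most $E_j$ to the regret against $u$. For $K<j$ there is nothing to prove, and for $K=j$ this is Proposition~\ref{prop:stage}(a). For $K>j$, parts (a) and (c) bound the contribution by
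\[
E_K-2\sum_{k=j}^{K-1}E_k\le E_K-2E_{K-1}=0.
\]

If $j=1$, the regret against $u$ is therefore at most $E_1=\max\{4C,2B\}$. If $j>1$, part (b) bounds the contribution of the earlier stages by $5\sum_{k<j}E_k\le5E_j$. In this case $h_j>\tau/6$, so the total is at most $6E_j\le72C/\tau$. This proves \eqref{eq:main}.

By \eqref{eq:shrink}, $R(T)\le R_\tau(T)+\tau T$. If $72C\le T$, take $\tau=\sqrt{72C/T}$ to get $R(T)\le2B+17\sqrt{CT}$. Otherwise $R(T)\le T\le\sqrt{72CT}$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

Let $F=\sum_tf_t$, $N=HT$ and $\tau_0=(C/N)^{1/3}\le1$. If $s^\circ\ge\tau_0$, then $R(T)=R_{s^\circ}(T)$, and \eqref{eq:main} gives the claim.

Otherwise, let $x^\star$ minimize $F$ over $\X_0$. By concavity of the slack, the point $x^\circ/(1+s^\circ_-)$ is safe. Its distance from $x^\circ$ is at most $s^\circ_-$. Since $F$ is $N$-smooth and has its global minimum at $x^\circ$,
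\[
\norm{\nabla F(x^\star)}^2\le2N\big(F(x^\star)-F(x^\circ)\big)\le(Ns^\circ_-)^2.
\]
It follows that $F((1-\tau)x^\star)-F(x^\star)\le Ns^\circ_-\tau+N\tau^2/2$. By \eqref{eq:shrink} and \eqref{eq:main}, for every $\tau\in(0,1]$,
\[
R(T)\le2B+\frac{72C}\tau+Ns^\circ_-\tau+\frac{N\tau^2}2.
\]
If $|s^\circ|\le\tau_0$, take $\tau=\tau_0$. If $s^\circ<-\tau_0$, take $\tau=\sqrt{C/(N|s^\circ|)}\le\tau_0$. In both cases the last two terms sum to at most $\frac32C/\tau$, and $C/\tau=\Phi(C,N,s^\circ)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $p=d-1$, $D=\sigma p/384$ and $s_0=1/1536$. Then $D\ge1/384$ and $\Gamma/768^2\le D^2\le\Gamma$. We will choose $\varepsilon\in[D/\sqrt T,s_0]$ and set $n=\lfloor D^2/(16\varepsilon^2)\rfloor$. For any such choice $D/(4\varepsilon)\ge1$, and so
\begin{equation}\label{eq:n}
\frac{D}{6\varepsilon}\le\sqrt n\le\frac D{4\varepsilon},\qquad\sqrt n\ge48D=\frac{\sigma p}8,\qquad n\le\frac T{16}.
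\end{equation}

\paragraph{The instances:} Index the coordinates of $\R^d$ by $0,1,\dots,p$. Let $\vartheta>0$ satisfy $\vartheta^2=\sigma/(8\sqrt n)$. For $\theta\in\{\pm\vartheta\}^p$, take $a=(1,-\theta)$. By \eqref{eq:n}, $\norm{a}^2=1+p\vartheta^2\le2$, and this norm does not depend on $\theta$. Define the line
\[
x(r)=2e_0-(1+r)\frac{a}{\norm{a}^2}.
\]
It is perpendicular to the boundary of the safe half-space. We have $s(x(r))=r$ and $\norm{x(r)-x(r')}=|r-r'|/\norm{a}\le|r-r'|$. The projection of $x(r)$ onto the half-space is $x(r_+)$. In particular $x(0)$ is the projection of $2e_0$, so $\norm{x(0)}\le2$ and $x(r)\in\X$ for $|r|\le1$.

In the first $n$ rounds the center is $x(-1)=2e_0$, which reveals nothing about $\theta$. In the remaining rounds it is $x(r')$, for a number $r'\in[-1,1]$ chosen below.

The next lemma uses the coordinatewise testing argument of \citet{shamir} and \citet[Theorem 24.2]{ls}.

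\begin{lemma}\label{lem:assouad}
For every algorithm there is $\theta$ such that $\frac12\sum_{t\le n}\norm{x_t-x(0)}^2\ge D\sqrt n$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Put $\nu=\vartheta/\norm{a}^2\in[\vartheta/2,\vartheta]$. For $j\ge1$, coordinate $j$ of $x(0)$ is $\nu\,\mathrm{sign}(\theta_j)$. Define
\[
\mathcal G_{\theta,j}=\Big\{\sum_{t\le n}\big(x_{t,j}-\nu\,\mathrm{sign}(\theta_j)\big)^2<n\nu^2\Big\}.
\]
Let $\theta$ and $\theta'$ differ only in coordinate $j$. By the triangle inequality in $\R^n$, the events $\mathcal G_{\theta,j}$ and $\mathcal G_{\theta',j}$ are disjoint, and each implies $\sum_{t\le n}x_{t,j}^2\le4n\nu^2$.

Run the first $n$ rounds, but halt before the measurement in the first round $t$ for which $\sum_{r\le t}x_{r,j}^2>4n\nu^2$. Both events are determined by this halted experiment. By the chain rule, the Kullback--Leibler divergence between its laws under $\theta$ and $\theta'$ is at most
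\[
\frac{(2\vartheta)^2\cdot4n\nu^2}{2\sigma^2}\le\frac{8n\vartheta^4}{\sigma^2}=\frac18.
\]
Pinsker's inequality gives $\mathbb P_\theta(\mathcal G_{\theta,j})+\mathbb P_{\theta'}(\mathcal G_{\theta',j})\le5/4$.

Now draw $\theta$ uniformly, and let $Y\le p$ count the indices $j$ for which $\mathcal G_{\theta,j}$ fails. Then $\E Y\ge3p/8$, and so
\[
\mathbb P(Y\ge p/6)\ge\frac{3/8-1/6}{5/6}=\frac14.
\]
The same bound holds for some fixed $\theta$. When $Y\ge p/6$, we have $\frac12\sum_{t\le n}\norm{x_t-x(0)}^2\ge pn\vartheta^2/48=D\sqrt n$.
\end{proof}

Fix this $\theta$. It remains to bound the regret when the event in Lemma~\ref{lem:assouad} occurs and all actions are safe. For $t\le n$, the projection inequality gives $f_t(x_t)-f_t(x(0))\ge\frac12\norm{x_t-x(0)}^2$. For $0\le r\le\varepsilon$, we also have $f_t(x(r))-f_t(x(0))\le r+r^2/2\le\frac32\varepsilon$. By \eqref{eq:n},
\begin{equation}\label{eq:first}
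\Reg_{[1,n]}(x(r))\ge D\sqrt n-\tfrac32n\varepsilon\ge\tfrac58D\sqrt n\qquad(0\le r\le\varepsilon).
\end{equation}

\paragraph{Part (a):} Take $\varepsilon=\max\{\tau,D/\sqrt T\}\le s_0$ and $r'=\tau$. The comparator $x(\tau)\in\X_\tau$ has zero cost after round $n$. By \eqref{eq:first} and \eqref{eq:n},
\[
R_\tau(T)\ge\frac{D^2}{12\varepsilon}=\frac1{12}\min\{D^2/\tau,D\sqrt T\}.
\]

\paragraph{Part (b):} Put $\tau_1=(D^2/T)^{1/3}\le s_0$, and take
\[
\varepsilon=\begin{cases}\max\{s^\circ,\tau_1\},&s^\circ\ge-\tau_1,\\[2pt] D/\sqrt{T|s^\circ|},&s^\circ<-\tau_1,\end{cases}
\qquad r'=\frac{s^\circ T+n}{T-n}=s^\circ+\frac{n(1+s^\circ)}{T-n}.
\]
Then $\varepsilon\in[D/\sqrt T,s_0]$, $D^2/\varepsilon=\Phi(D^2,T,s^\circ)$ and $r'\in[-1,1]$. The average of the centers is $x(s^\circ)$. Hence $x^\circ=x(s^\circ)$ has the required slack, and the best safe action is $x^\star=x(s^\circ_+)$. Since $s^\circ_+\le\varepsilon$, the bound \eqref{eq:first} applies to $x^\star$.

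If $r'\le0$, then $s^\circ<0$, and $x^\star=x(0)$ minimizes the second cost over the safe set. The rounds after $n$ then contribute nonnegative regret. This case includes all $s^\circ<-\tau_1$, because there $n\le T|s^\circ|/16$.

If $r'>0$, we therefore have $s^\circ\ge-\tau_1$ and $\varepsilon\ge\tau_1$. Also $0\le r'-s^\circ_+\le r'-s^\circ$. The learner's costs are nonnegative, and the total cost of $x^\star$ after round $n$ is at most
\[
\frac{(T-n)(r'-s^\circ)^2}2=\frac{n^2(1+s^\circ)^2}{2(T-n)}\le\frac{n^2}T\le\sqrt n\,\frac{D^3}{64\varepsilon^3T}\le\frac{D\sqrt n}{64}.
\]

In both cases,
\[
R(T)\ge\tfrac12D\sqrt n\ge\frac{D^2}{12\varepsilon}=\tfrac1{12}\Phi(D^2,T,s^\circ).
\]
The function $\Phi(\Gamma,T,s)$ equals $\min\{\Gamma/s,\Gamma^{2/3}T^{1/3}\}$ for $s>0$, and $\max\{\Gamma^{2/3}T^{1/3},\sqrt{\Gamma T|s|}\}$ for $s\le0$. Hence $\Phi(D^2,T,s^\circ)\ge(D^2/\Gamma)\,\Phi(\Gamma,T,s^\circ)$. Both parts follow with $c_0=1/(12\cdot768^2)$. \qed

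\end{document}
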